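\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\lca}{lca}

\begin{document}

\title{Deciding Whether a Graph Admits False-Name-Proof\\ and Pareto Efficient Facility Location Is NP-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One facility is to be placed on a vertex of a finite, connected, unweighted graph. Agents rank vertices by distance and may vote under many identities. We ask which graphs admit a deterministic, anonymous social choice function that is false-name-proof and Pareto efficient. We prove that recognizing these graphs is NP-complete, both for a public good (single-peaked preferences) and for a public bad (single-dipped preferences). Membership in NP follows from a characterization of all such functions, on every graph, by one set of vertices per alternative. For a public good we also give a structural answer on graphs satisfying the triangle condition, which include all bipartite and all chordal graphs. There, up to the participants' indifference, such functions are exactly the lowest common ancestor rules of certain rooted trees on the vertex set.
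\end{abstract}

\section{INTRODUCTION}

When a vote is held in an open environment, one participant may cast several ballots. A social choice function is \emph{false-name-proof} if neither this nor ordinary lying ever pays. Together with Pareto efficiency, this requirement can be met only on special preference domains. Facility location supplies natural candidates: the alternatives are the vertices of a graph, and each agent wants the facility either close to her (a public good) or far from her (a public bad).

Todo, Okada and Yokoo~\cite{toy} asked on which graphs the two properties are compatible. They pointed out that a designer cannot choose the graph, because it describes what the agents want, so her first task is to test the graph she is given. They studied trees, cycles and hypergrids, and Nehama, Todo and Yokoo~\cite{nty} found a sufficient condition. To our knowledge, the general problem has remained open. It is not even evident that a positive answer has a short certificate, since a social choice function must specify an outcome for each of exponentially many sets of occupied vertices.

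In this paper we determine the complexity of the designer's problem. Throughout, social choice functions are deterministic and anonymous, and graphs are unweighted. Table~\ref{tbl} lists the results.

\begin{table}[ht]
\centering
\caption{Results on false-name-proof and Pareto efficient social choice functions.}
\label{tbl}
\medskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l||l|l}
Preferences & Graphs & All such functions & Existence\\ \hline\hline
Single-peaked & General & Territories (Thm.~\ref{thm:terr}) & NP-complete (Thm.~\ref{thm:peak})\\
& Triangle condition & Ancestor trees (Thm.~\ref{thm:tc}) & Iff an ancestor tree exists\\
& 2-connected bipartite & Ancestor trees (Thm.~\ref{thm:tc}) & Polynomial (Cor.~\ref{cor})\\ \hline
Single-dipped & General & Territories (Thm.~\ref{thm:terr}) & NP-complete (Thm.~\ref{thm:dip})\\ \hline
\end{tabular}
\end{table}

First, on any graph, the welfare produced by a false-name-proof and Pareto efficient function is described by $|V|^2$ bits, where $V$ is the vertex set. Whether such a description is valid can be checked in polynomial time. Second, for a public good on a graph satisfying the triangle condition, we show that all such functions come from rooted trees of a simple kind. Third, and this is our main result, existence on general graphs is NP-complete for both kinds of facility. Hence the graphs that admit such a function have no efficiently testable characterization unless $\mathrm{P}=\mathrm{NP}$. Nor can they be characterized by efficiently verifiable obstructions, such as a finite list of forbidden distance-preserving subgraphs, unless $\mathrm{NP}=\mathrm{coNP}$.

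The difficulty in proving hardness is that every vertex added by a reduction is both a new alternative and a new type of manipulator. For a public good this makes the problem very rigid. Our reduction relies on pentagons, which violate the triangle condition and allow choices made in separate parts of the graph to constrain each other.

\section{RELATED WORKS}

Conitzer~\cite{con} showed how restrictive false-name-proofness is for unrestricted preferences. Todo, Iwasaki and Yokoo~\cite{tiy} characterized the false-name-proof and efficient functions on a continuous line, where they are the target rules (see also Klaus~\cite{klaus}). Nehama et al.~\cite{nty} constructed such functions on their ZV-line graphs, including the lowest common ancestor rule on trees. Todo et al.~\cite{toy} gave possibility and impossibility results for the families mentioned above, and proposed characterizing all such functions as future work. Further cases were treated with SAT solvers~\cite{oty} and on wheel graphs~\cite{wheel}. These works concern particular graphs or give sufficient conditions.

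The link between false-name-proofness and population monotonicity is due to Bu~\cite{bu}, and Okada et al.~\cite{oty} showed that duplicate ballots can be ignored. Lemma~\ref{lem:rule} combines these known ideas. Gordon showed that efficient solidarity rules protect a status quo~\cite{gor1}, which we call the root, and studied such rules on cycles~\cite{gor2}. Our Lemma~\ref{lem:dom}(ii) extends the lemma of~\cite{toy} on the $2\times3$ grid.

Conitzer and Sandholm~\cite{cs} proved that designing a deterministic mechanism that reaches a given objective value is NP-complete. Their input lists arbitrary utilities for a fixed set of agents. Here the input is only a graph, the population is unbounded, and nothing is optimized. Finally, our ancestor trees are tree-layouts with excluded patterns in the sense of Paul and Protopapas~\cite{pp}, who studied other patterns.

\section{PRELIMINARIES}

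Let $\Gamma=(V,E)$ be a finite, connected, undirected graph with distance $d$. A \emph{geodesic} is a shortest path, and a subgraph is \emph{isometric} if it preserves distances. Each agent has a type $v\in V$. With \emph{single-peaked} preferences, $x\succsim_v y$ means $d(v,x)\le d(v,y)$. With \emph{single-dipped} preferences, it means $d(v,x)\ge d(v,y)$. For $S\subseteq V$, we write $x\succsim_S y$ or $x\sim_S y$ if the relation holds for every $v\in S$. We say that $x$ \emph{dominates} $y$ for $S$ if $x\succsim_S y$ but not $x\sim_S y$.

The supply of identities is unlimited. A \emph{profile} $\theta$ is a finite nonempty multiset of types, and $I(\theta)$ is its underlying set. A (deterministic, anonymous) \emph{social choice function} $f$ maps profiles to vertices.

\begin{definition}[Admissibility]
The function $f$ is \emph{false-name-proof} if $f(\theta)\succsim_v f(\theta')$ whenever $\theta'$ arises from $\theta$ by replacing one ballot $v$ with one or more arbitrary ballots. It is \emph{Pareto efficient} if no vertex ever dominates $f(\theta)$ for $I(\theta)$. It is \emph{admissible} if it has both properties.
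\end{definition}

\begin{definition}[Rule]
A \emph{rule} is a map $g$ from the nonempty subsets of $V$ to $V$ such that
\begin{itemize}
\item[(E)] $y\succsim_S g(S)$ implies $y\sim_S g(S)$, and
\item[(M)] $S\subseteq S'$ implies $g(S)\succsim_S g(S')$.
\end{itemize}
Its \emph{root} is $g(V)$. A function $f$ \emph{follows} $g$ if $f(\theta)\sim_{I(\theta)}g(I(\theta))$ for all $\theta$.
\end{definition}

\begin{lemma}[cf.~\cite{bu,oty}]\label{lem:rule}
A social choice function is admissible if and only if it follows a rule.
\end{lemma}

\begin{proof}
Let $f$ be admissible. Any participant can add ballots, so $f(\theta)\succsim_{I(\theta)}f(\theta')$ whenever $\theta\subseteq\theta'$. Let $g(S)$ be the outcome when each vertex of $S$ has one ballot. Then $g$ is a rule and $g(I(\theta))\succsim_{I(\theta)}f(\theta)$. Efficiency of $f$ turns this into indifference.

Conversely, let $f$ follow a rule $g$. It is efficient by (E). Suppose that an agent of type $v$ changes $\theta$ to $\theta'$, and put $T=I(\theta')$ and $T'=T\cup\{v\}$. By (M), $f(\theta')\succsim_T g(T')$, so (E) gives $g(T')\succsim_v f(\theta')$. Since $I(\theta)\subseteq T'$, (M) also gives $f(\theta)\succsim_v g(T')$.
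\end{proof}

We now compress rules. Consider a family of \emph{territories} $W_x\subseteq V$, one for each $x\in V$, and say that $x$ \emph{covers} $S$ if $S\subseteq W_x$. A cover $x$ of $S$ is \emph{best} if $x\succsim_S y$ for every cover $y$ of $S$. The family is \emph{valid} if it passes three tests.
\begin{itemize}
\item[(T1)] Some vertex covers $V$.
\item[(T2)] For all $x,y$, the set $S=W_x\cap W_y$ has a cover $z$ with $z\succsim_S x$ and $z\succsim_S y$.
\item[(T3)] For all $x,y$, start with $B=\{v\in W_x: y\succsim_v x\}$. While some $v\in B$ strictly prefers some cover of $B$ to $x$, delete the first such $v$ in a fixed order. At the end, $y\sim_B x$ must hold.
\end{itemize}

\begin{thm}\label{thm:terr}
Let preferences be single-peaked or single-dipped on any graph. In a valid family, every nonempty set has a best cover. A social choice function $f$ is admissible if and only if there is a valid family in which $f(\theta)$ is a best cover of $I(\theta)$ for every $\theta$. In particular, deciding whether an admissible function exists is in NP.
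\end{thm}

\begin{proof}
Take a valid family. By (T1) and repeated use of (T2), each nonempty $S$ has a best cover $g(S)$. A cover of a set covers its subsets, so (M) holds. Suppose that $y$ dominates $x=g(S)$ for $S$, and run (T3) on $x,y$. Initially $S\subseteq B$. While this is so, every cover of $B$ covers $S$, so no member of $S$ is deleted. The test therefore fails, a contradiction. Thus $g$ is a rule, and any selection of best covers follows it.

Conversely, let $f$ follow a rule $g$, and define
\begin{equation}\label{eq:W}
W_x=\bigcup\{S : x\sim_S g(S)\}.
\end{equation}
If $W_x\neq\emptyset$, then $x\succsim_{W_x}g(W_x)$ by (M), and hence $x\sim_{W_x}g(W_x)$ by (E). By (M) again, $g(S)\succsim_S x$ for every nonempty $S\subseteq W_x$. So $g(S)$ is a best cover of $S$, and so is every vertex indifferent to it for $S$. This proves (T1), (T2) and the assertion about $f(\theta)$. If (T3) ends with $B\ne\emptyset$, then $g(B)\succsim_B x$ and no member of $B$ has a strict preference. Hence $y\succsim_B x\sim_B g(B)$, and (E) gives $y\sim_B x$.

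Finally, a family has $|V|^2$ bits and the tests take polynomial time.
\end{proof}

\section{SINGLE-PEAKED PREFERENCES}

Fix a rule $g$ with territories~\eqref{eq:W}, and write $x\le y$ if $y\in W_x$. Since $g(\{x\})=x$, we have $x\le x$. A cover of $S$ that belongs to $S$ must equal $g(S)$, because it is the unique favorite of one member. Therefore
\[
x\le y\iff g(\{x,y\})=x .
\]
So the outcomes for two agents determine the rule up to indifference. The relation $\le$ is antisymmetric, and $g(S)\le v$ for all $v\in S$. We do not assume that it is transitive. Vertices $x,y$ are \emph{comparable} if $x\le y$ or $y\le x$. The next two lemmata hold on every graph.

\begin{lemma}\label{lem:basic}
Every rule has the following properties.
\begin{itemize}
\item[(P1)] If $S$ is a clique or the vertex set of a geodesic, then $g(S)\in S$. In particular, adjacent vertices are comparable.
\item[(P2)] If $x\le y$, $x\le v$ and $y\le v$, then $d(y,v)\le d(x,v)$.
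\item[(P3)] If $x\le y$ and $p$ lies on a geodesic from $x$ to $y$, then $x\le p$.
\item[(P4)] Let $x\le p$, $pq\in E$ and $d(x,q)=d(x,p)+1$. Then $x$ and $q$ are comparable. If $d(x,p)\ge2$, then $x\le q$.
\item[(P5)] If $r$ is the root and $y\le v$, then $d(y,v)\le d(r,v)$.
\end{itemize}
\end{lemma}

\begin{proof}
(P1) A vertex outside a clique is dominated by any member. A vertex $u$ outside a geodesic $p_0,\dots,p_k$ is dominated by $p_j$ with $j=\min\{k,d(u,p_0)\}$, since $d(u,p_i)\ge|j-i|$.

(P2) The vertex $x$ covers $\{y,v\}$, whose best cover is $y$. Taking $x=r$ gives (P5).

(P3) Let $u=g(\{x,p,y\})$. By (M), $d(y,u)\ge d(y,x)$, so $d(p,u)\ge d(y,x)-d(y,p)=d(p,x)$. By (E), $u=x$.

(P4) Let $S$ be a geodesic from $x$ to $q$ through $p$. By (P3), $x\le v$ for all $v\in S\setminus\{q\}$. Since $g(S)\in S$ and $g(S)\le x$, antisymmetry gives $g(S)\in\{x,q\}$. If $g(S)=q$, then (P2) gives $d(x,p)\le d(q,p)=1$.
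\end{proof}

A \emph{domino} with rows $(u,x,u')$ and $(v,y,v')$ is an isometric $2\times3$ grid with these rows and with the edges $uv$, $xy$, $u'v'$ between them. In a bipartite graph, every induced $2\times3$ grid is isometric.

\begin{lemma}\label{lem:dom}
(i) If $x,u,v,y$ form an induced 4-cycle in this order and $x\le v$, then $x\le u,y$ and $v\le u,y$.

(ii) If $x\le y$ in a domino with rows $(u,x,u')$ and $(v,y,v')$, then $v\le x\le v'$ or $v'\le x\le v$.
\end{lemma}

\begin{proof}
(i) By (P3), $x\le u,y$. By (P2), $u$ and $y$ are then incomparable. So (P4) excludes both $u\le v$ and $y\le v$.

(ii) By (P4), $x$ is comparable with $v$ and with $v'$. By (i), we have $x\le u,u'$, $v\le u,y$ and $v'\le u',y$. By (P4), $v$ and $v'$ are comparable, say $v\le v'$. If $x\le v,v'$, then $v\le u'$ by (P4), and (P2) gives $3=d(v,u')\le d(x,u')=1$. If $v,v'\le x$, then $v'\le u$ by (P4), and (P2) gives $3=d(v',u)\le d(v,u)=1$. Only the stated cases remain.
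\end{proof}

\subsection{Single-Peaked Preferences under the Triangle Condition}

A graph satisfies the \emph{triangle condition} if, whenever $pq\in E$ and $d(x,p)=d(x,q)$, some common neighbor of $p$ and $q$ is closer to $x$. Bipartite graphs satisfy it vacuously. It also holds for all weakly modular graphs, among them the chordal graphs~\cite{bc}.

\begin{definition}[Ancestor Tree]
An \emph{ancestor tree} of $\Gamma$ is a rooted tree $T$ on $V$, not necessarily a subgraph of $\Gamma$, with the following property. For every edge of $\Gamma$, one end $x$ is an ancestor of the other end $v$, and all vertices strictly between them in $T$ are adjacent to $v$ in $\Gamma$.
\end{definition}

A vertex counts as its own ancestor, and $\lca_T(S)$ is the lowest common ancestor of $S$.

\begin{lemma}\label{lem:lca}
Let $T$ be an ancestor tree of any graph $\Gamma$. Then $\lca_T$ is a rule, and $\lca_T(S)\succsim_S y$ for every common ancestor $y$ of $S$. Moreover, $\lca_T(S)$ remains undominated for $S$ in every graph that contains $\Gamma$ isometrically.
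\end{lemma}

\begin{proof}
Let $v$ lie in the subtree of $x$, and let $y$ lie outside it. A geodesic from $v$ to $y$ leaves the subtree along an edge from some $p$ to a proper ancestor of $x$. Then $p$ equals or is adjacent to $x$, so $d(v,x)\le d(v,p)+1\le d(v,y)$. This gives the second assertion, and hence (M).

Let $x=\lca_T(S)$. If $x\in S$, it is undominated. Otherwise each $v\in S$ has a partner $v'\in S$ below a different child of $x$. Every path from $v$ to $v'$ contains an ancestor of $x$, so $d(v,v')=d(v,x)+d(x,v')$ by the preceding paragraph. Hence, in any isometric supergraph, a vertex closer than $x$ to $v$ is farther than $x$ from $v'$.
\end{proof}

\begin{thm}\label{thm:tc}
Let $\Gamma$ satisfy the triangle condition, and let preferences be single-peaked. A social choice function is admissible if and only if it follows $\lca_T$ for some ancestor tree $T$. The function determines $T$.
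\end{thm}

\begin{proof}
Sufficiency follows from Lemmata~\ref{lem:rule} and~\ref{lem:lca}. Uniqueness holds because $x$ is an ancestor of $y$ exactly when $x$ is chosen at the profile $\{x,y\}$. For necessity, fix a rule $g$. We make two observations.

First, if $pq\in E$, $x\le p$ and $x\not\le q$, then $q\le x$. Indeed, $d(x,q)\ge d(x,p)$ by (P3). If equality holds, the triangle condition and (P3) let us replace $p$ by a neighbor of $q$ that is closer to $x$. Now (P4) applies.

Second, no three distinct vertices satisfy $x\le y\le q\le x$. Otherwise rotate the names so that $d(q,x)$ is the least of the three distances, and let $u=g(\{x,y,q\})$. By (M), $d(y,u)\ge d(y,x)$ and $d(q,u)\ge d(q,y)\ge d(q,x)$. So $u=x$ by (E), and $x\le q$, contrary to antisymmetry.

Suppose that $x\le y\le z$ but $x\not\le z$. Along a geodesic from $y$ to $z$, the first observation and (P3) give a vertex $q\notin W_x$ with $y\le q\le x$. This contradicts the second observation, so $\le$ is a partial order. Next suppose that $x\le v$, $y\le v$ and $x\not\le y$. Along a geodesic from $v$ to $y$ we again find $q$ with $y\le q\le x$, so $y\le x$. Thus the lower bounds of each vertex form a chain. The root is the least element, so $\le$ is the ancestor relation of a rooted tree $T$.

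By (P1) and (P2), $T$ is an ancestor tree. The covers of $S$ are its common ancestors, so $\lca_T(S)$ is a best cover by Lemma~\ref{lem:lca}. Hence $g(S)\sim_S\lca_T(S)$.
\end{proof}

Call a path in a rooted tree \emph{vertical} if one of its ends is an ancestor of the other. The next criterion applies, for example, to all hypergrids and all even cycles.

\begin{cor}\label{cor}
With single-peaked preferences, a 2-connected bipartite graph has an admissible function if and only if one color class can be arranged as a rooted tree in which the neighborhood of each vertex of the other class is a vertical path. This can be tested in polynomial time.
\end{cor}

\begin{proof}
Given such an arrangement, make each vertex of the other class a child of its lowest neighbor. The result is an ancestor tree.

Conversely, take an ancestor tree, and let $X$ be the set of vertices adjacent to their parents. Suppose that $w\in X$ has proper descendants. By 2-connectivity, one of them is adjacent to a proper ancestor of $w$. It then forms a triangle with $w$ and the parent of $w$, which is impossible. So $X$ consists of leaves, and every edge has its lower end in $X$ and its upper end outside $X$. Deleting $X$ gives the arrangement.

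Swaminathan and Wagner~\cite{sw} decide in polynomial time whether the elements of a set system can be made the arcs of an arborescence so that each set is a directed path. This is our test, once each vertex is identified with the arc entering it and a dummy root is added. Since the graph is connected, the dummy root has just one child.
\end{proof}

\subsection{Single-Peaked Preferences on General Graphs}

\begin{thm}\label{thm:peak}
With single-peaked preferences, deciding whether a graph has an admissible social choice function is NP-complete, even for graphs of diameter at most ten.
\end{thm}

The proof has three steps. Lemma~\ref{lem:asm} builds rules whose territories may overlap without being nested. Lemma~\ref{lem:sat} uses them to prove hardness for a prescribed root. Lemma~\ref{lem:root} removes the prescription.

\paragraph{Assemblies.}
An \emph{assembly} is a graph made of the following disjoint parts: a vertex $r$, cliques called \emph{sites}, and connected bipartite graphs called \emph{gadgets}. Every site vertex is joined to $r$. Each gadget $L$ is \emph{attached} to one or two sites, and each vertex $q$ of these sites is joined to its own vertex $q^L\in L$, called a \emph{port}. There are no other edges. A \emph{hub} for a site $C$ in $L$ is a vertex of $L$ adjacent to $q^L$ for all $q\in C$. We require:
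\begin{itemize}
\item[(A1)] Each gadget has a hub for each of its sites. If it has two sites, every port of one is a hub for the other.
\item[(A2)] Any two sites share at most one gadget.
\end{itemize}
Any two ports of a gadget are within distance two inside it, so gadgets are isometric.

Let $U_C$ be the union of a site $C$ and its gadgets. For $v\in U_C$, let $P_C(v)$ be the set of vertices of $C$ nearest to $v$. The other vertices of $C$ are exactly one step farther. We need three facts about a vertex $q\in C$.
\begin{itemize}
\item[(D1)] Let $v$ lie in a gadget $L$ attached to $C$, and put $\delta=\min_{p\in C}d(p^L,v)$. Then
\[
d(q,v)=\min\{1+d(q^L,v),\,2+\delta\}.
\]
Thus $P_C(v)=\{p\in C:d(p^L,v)=\delta\}$. Also, $q^L$ and every hub for $C$ in $L$ are at least as close to $v$ as $q$ is.
\item[(D2)] If $v\in U_C$, then $d(q,v)\le d(r,v)$.
\item[(D3)] If $v\notin U_C$, then $d(q,v)=d(r,v)+1$.
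\end{itemize}
The last two are immediate when $v$ lies in no gadget. For $v$ in a gadget $L$, consider the last edge $pp^L$ by which a geodesic to $v$ enters $L$. In (D1), reaching a port of the other site in this way takes at least three steps, whereas the route through $q^L$ takes two. In (D2), every port of $L$ is at distance two from $r$ and at most two from $q$. In (D3), $p\notin C$, so the geodesic from $q$ can be routed through $r$.

\begin{lemma}\label{lem:asm}
In an assembly, give each site $C$ a linear order $<_C$ and each gadget $L$ an ancestor tree $T_L$. Put $\pi_C(v)=\max P_C(v)$. Suppose that, whenever $L$ is attached to $C$,
\begin{itemize}
\item[(i)] $P_C(v)$ is an interval of $<_C$ for every $v\in L$, and
\item[(ii)] for each $q\in C$, either $q^L$ or some hub for $C$ is an ancestor in $T_L$ of all $v\in L$ with $\pi_C(v)\ge_C q$.
\end{itemize}
Then the assembly has a rule with root $r$.
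\end{lemma}

\begin{proof}
Define
\[
g(S)=\begin{cases}
\lca_{T_L}(S)&\text{if $S$ lies in a gadget $L$,}\\
\min_{v\in S}\pi_C(v)&\text{if $S$ lies in no single gadget and $S\subseteq U_C$,}\\
r&\text{otherwise.}
\end{cases}
\]
In the second case, $C$ is unique by (A2). Clearly $g(V)=r$. By (i), every $v\in U_C$ satisfies
\begin{equation}\label{eq:int}
q\le_C q'\le_C\pi_C(v)\ \Longrightarrow\ d(q',v)\le d(q,v).
\end{equation}

\emph{Proof of (M).} Let $S\subseteq U_C$ and $q\le_C\min_{v\in S}\pi_C(v)$. Then $g(S)\succsim_S q$. If $S$ lies in a gadget, this follows from (ii), (D1) and Lemma~\ref{lem:lca}, and otherwise from~\eqref{eq:int}. This proves (M) when the larger set is in the second case. With (D2), it also shows that $g(S)\succsim_S r$ for every $S$, which handles the third case. The first case is Lemma~\ref{lem:lca}.

\emph{Proof of (E).} If $S$ lies in a gadget, apply Lemma~\ref{lem:lca}. Assume that it does not, and that $y$ dominates $g(S)$. Then $y$ dominates $r$, so $y\ne r$. If $y$ belongs to a site $C$, then $S\subseteq U_C$ by (D3). If $y$ belongs to a gadget $L$, take any $v\in S\setminus L$. A geodesic from $y$ to $v$ leaves $L$ along some edge $p^Lp$, and
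\[
d(r,v)\ge d(y,v)=d(y,p)+d(p,v)\ge d(y,p)+d(r,v)-1.
\]
Hence $y=p^L$ and $d(p,v)<d(r,v)$. The vertex $p$ is determined by $y$. Let $C$ be its site. By (D3) we again have $S\subseteq U_C$, and
\begin{equation}\label{eq:out}
d(y,v)=1+d(p,v)\quad\text{for all }v\in S\setminus L.
\end{equation}

In both situations $S$ is in the second case, so $q:=g(S)=\pi_C(v_0)$ for some $v_0\in S$. If $y\in C$, then $y\in P_C(v_0)$, so $y\le_C q$. Then $q\succsim_S y$ by~\eqref{eq:int}, a contradiction.

If $y=p^L$, then~\eqref{eq:out} shows that $p\in P_C(v)$ and $q\notin P_C(v)$ for each $v\in S\setminus L$. In particular, $v_0\in L$. For such a $v$, the set $P_C(v)$ is an interval and $q\le_C\pi_C(v)$, so $q<_C p$. Therefore $p\notin P_C(v_0)$. All ports of $C$ lie in one color class of $L$, so (D1) gives
\[
d(p^L,v_0)\ge d(q^L,v_0)+2>d(q,v_0),
\]
again a contradiction.
\end{proof}

\paragraph{The reduction.}
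Let $\varphi$ be a CNF formula in which each clause has two or three literals on distinct variables, and any two clauses share at most one variable. Satisfiability is NP-hard for such formulas by the usual splitting of variables~\cite{tovey}. Namely, in a 3SAT formula, give each occurrence of a variable its own copy, add two spare copies, and tie the copies $x_1,\dots,x_n$ together by the clauses $\neg x_i\vee x_{i+1}$, with indices modulo $n$.

We build an assembly $\Gamma_\varphi$. Each clause has a site, which contains a \emph{triple} $\ell_1,\ell_2,\ell_3$ for each literal occurrence $\ell$ in the clause. Fix a cyclic order of the occurrences in each clause. For two vertices $p,q$ of a site, a \emph{probe} on $(p,q)$ in a gadget $L$ consists of new vertices $\alpha,\beta,\gamma$ and the edges
\[
\alpha p^L,\quad \alpha q^L,\quad \beta q^L,\quad \gamma\alpha,\quad \gamma\beta .
\]
There are two kinds of gadgets.
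\begin{itemize}
\item Each occurrence $\ell$, with cyclic predecessor $k$, has an \emph{order gadget} $L$ attached to its site. It consists of the ports, a hub $b$, a probe on $(\ell_1,\ell_2)$, a vertex $h$ adjacent to $k_1^L,k_2^L$, and a vertex $h'$ adjacent to $k_2^L,k_3^L$.
\item Each pair $\ell,k$ of complementary occurrences has a \emph{conflict gadget} attached to their two sites. It consists of the complete bipartite graph between the two sets of ports, a probe on $(\ell_2,\ell_1)$, and a probe on $(k_2,k_1)$.
\end{itemize}
The gadgets are bipartite and satisfy (A1). The assumption on $\varphi$ gives (A2). Every vertex is within distance four of $r$.

\begin{lemma}\label{lem:sat}
The graph $\Gamma_\varphi$ has a rule with root $r$ if and only if $\varphi$ is satisfiable.
\end{lemma}

\begin{proof}
\emph{Only if.} Fix a rule with root $r$. In the first two claims, $p$ and $q$ are distinct vertices of a site, $L$ is attached to that site, and $b$ is a hub for it such that $p^L\le b$ or $q^L\le b$.

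\smallskip
\emph{Claim 1. If $p\le q$, then $p^L\le q^L$ and $p^L\le b$.}

By (P4), $p$ and $q^L$ are comparable, and (P5) excludes $q^L\le p$. So $p\le q^L$. If $p^L\le p$, then $p^L$ and $q$ are comparable by (P4). But $p^L\le q$ contradicts (P5), and $q\le p^L$ gives $q\le p$ by (P3). So $p\le p^L$. The two ports are comparable, by (P4) applied through $b$. If $q^L\le p^L$, then (P2) gives $2=d(q^L,p^L)\le d(p,p^L)=1$. Hence $p^L\le q^L$, and $p^L\le b$ by (P3).

\smallskip
\emph{Claim 2. If $L$ has a probe on $(p,q)$, then $p\le q$.}

Otherwise $q\le p$. Then $q^L\le p^L$ by Claim~1, and $q^L\le\alpha$ by (P3). Lemma~\ref{lem:dom}(ii), for the rows $(b,q^L,\beta)$ and $(p^L,\alpha,\gamma)$, gives $\gamma\le q^L$. Since $d(\gamma,q)=3$, (P4) gives $\gamma\le q$, contrary to (P5).

\smallskip
\emph{Claim 3. In the order gadget of $\ell$, with predecessor $k$ and hub $b$, we have $k_2^L\le b$.}

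Otherwise $b\le k_2^L$. Lemma~\ref{lem:dom}(ii), for the rows $(k_1^L,b,k_3^L)$ and $(h,k_2^L,h')$, gives $h\le b$ or $h'\le b$. By (P4), $h\le k_3^L$ or $h'\le k_1^L$. Both pairs are at distance three, whereas ports are at distance two from $r$. This contradicts (P5).

\smallskip
Call an occurrence $\ell$ \emph{marked} if $\ell_1\le\ell_2$. By (P1), each clause has an occurrence $\ell$ with $\ell_2\le k_2$ for all its occurrences $k$. In the order gadget of $\ell$, Claims~3 and~1 give $\ell_2^L\le b$, so $\ell$ is marked by Claim~2. Thus every clause has a marked occurrence.

In the conflict gadget of $\ell$ and $k$, the ports $\ell_1^L$ and $k_1^L$ are adjacent, say $\ell_1^L\le k_1^L$. Since $k_1^L$ is a hub for the site of $\ell$, Claim~2 gives $\ell_2\le\ell_1$. So complementary occurrences are never both marked, and making the marked literals true satisfies $\varphi$.

\medskip
\emph{If.} Fix a satisfying assignment. Order each site by listing its triples in the cyclic order, starting from a true occurrence. List a triple as $\ell_1,\ell_2,\ell_3$ if $\ell$ is true, and in reverse otherwise. By (D1), every set $P_C(v)$ is a singleton, a pair $\{\ell_1,\ell_2\}$ or $\{\ell_2,\ell_3\}$, or all of $C$. So condition (i) of Lemma~\ref{lem:asm} holds.

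To build the trees, we place a probe on $(p,q)$ in one of two ways.
\begin{itemize}
\item \emph{In series}, when $q^L$ is already a child of $p^L$: make $\gamma$ a child of $q^L$, and make $\alpha,\beta$ children of $\gamma$.
\item \emph{Below a vertex $z$}: make $\alpha$ a child of $z$, make $p^L,\beta$ children of $\alpha$, and make $q^L,\gamma$ children of $\beta$.
\end{itemize}
In both placements the five edges of the probe meet the requirement for ancestor trees. In the second, each of the two ports is adjacent to all vertices strictly between itself and $z$.

Consider the order gadget of $\ell$, with site $C$ and predecessor $k$. Start its tree with a vertical path, the \emph{spine}, which lists the ports in the order $<_C$ up to the end of the triple of $k$. Make $b$ a child of the last spine vertex. Make each of $h,h'$ a child of the later of its two neighbors. If the triple of $\ell$ comes first in $C$, then $\ell$ is true and all ports are on the spine, so we place the probe in series. Otherwise the ports of $\ell$ are off the spine. We then place the probe below $b$ and make all remaining ports children of $b$. Since $b$ is adjacent to every port, this is an ancestor tree.

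Consider the conflict gadget of $\ell$ and $k$. One of them is false, say $\ell$, with site $C$. Let the spine list all ports of $C$ in the order $<_C$, and place the probe on $(\ell_2,\ell_1)$ in series. Place the other probe below the last spine vertex $z$, and make the remaining ports children of $z$. Since the ports of the second site are adjacent to the whole spine, this is an ancestor tree.

It remains to check (ii). In both trees, each spine vertex $p^L$ has $\pi_C$-value $p$. So does any vertex $h$ or $h'$ hung from $p^L$, and so do the vertices of a probe hung in series from $p^L$. If $q^L$ is on the spine, every vertex outside its subtree is of one of these kinds, with $p<_C q$. So $q^L$ serves in (ii). If $q\in C$ and $q^L$ is off the spine, the gadget is an order gadget, and $b$ serves for the same reason. For the second site of a conflict gadget, the root of the tree is a hub. Lemma~\ref{lem:asm} now gives a rule with root $r$.
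\end{proof}

\paragraph{Forcing the root.}
Given a graph $\Gamma$ with a vertex $r$, take two copies of it, with vertex sets $V_1,V_2$ and copies $r_1,r_2$ of $r$. For $i=1,2,3$, add vertices $t_i,u_i,w_i$ and the edges
\[
t_ir_1,\quad t_ir_2,\quad u_ir_2,\quad w_it_i,\quad w_iu_i .
\]
Call the result $\Gamma^*$. The new vertices together with $r_1,r_2$ induce an isometric bipartite subgraph $F$.

\begin{lemma}\label{lem:root}
The graph $\Gamma^*$ has a rule if and only if $\Gamma$ has a rule with root $r$.
\end{lemma}

\begin{proof}
\emph{If.} The graph $F$ has an ancestor tree: $r_1$ is the root, $r_2$ is its child, each $w_i$ is a child of $r_2$, and $t_i,u_i$ are children of $w_i$. So $F$ has a rule, and it suffices to apply the following gluing step twice.

Let two graphs with vertex sets $X,Y$ share only a vertex $s$. Let $g_X$ be a rule on the first, and let $g_Y$ be a rule with root $s$ on the second. For $S\subseteq Y$, put $g(S)=g_Y(S)$. Otherwise put $g(S)=g_X(\hat S)$, where $\hat S$ arises from $S$ by replacing each member of $Y$ with $s$. Every type in $Y$ ranks $X$ as $s$ does. Also, $g_Y(S)\succsim_S s\succsim_S x$ for $S\subseteq Y$ and $x\in X$. These facts give (M), and they give (E) when $S\subseteq Y$. If $S\not\subseteq Y$, no vertex of $X$ dominates $g(S)$. If a vertex of $Y\setminus\{s\}$ did, all members of $S\setminus Y$ would strictly prefer $s$ to $g(S)$, so $s$ would dominate $g_X(\hat S)$ for $\hat S$. Thus $g$ is a rule on the union.

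\emph{Only if.} Fix a rule $g$ on $\Gamma^*$, and suppose that $r_1,r_2$ are incomparable. By (P1) and (P4), $t_i\le r_2$ for every $i$, and the $t_i$ are pairwise comparable. So $t_j\le t_i\le t_k$ for some distinct $i,j,k$. Lemma~\ref{lem:dom}(ii), for the rows $(r_1,t_i,w_i)$ and $(t_j,r_2,u_i)$, gives $t_i\le u_i$. With $t_k$ in place of $t_j$, it gives $u_i\le t_i$, a contradiction.

Hence $r_a\le r_b$, where $\{a,b\}=\{1,2\}$. Repeated use of (P4) shows that $r_a$ covers $V_b$, and Lemma~\ref{lem:dom}(i) gives $r_a\le t_1$ and $r_b\le t_1$. Let $x=g(V_b\cup\{t_1\})$. Since $r_a$ covers this set, $d(x,t_1)\le1$. Since $x\le r_b$, we have $x\neq t_1$. The neighbors of $t_1$ other than $r_b$ are dominated by $r_b$, so $x=r_b$. Thus $r_b$ covers $V_b$, and $g(V_b)=r_b$. For a subset of $V_b$, every vertex outside $V_b$ is dominated by $r_b$. So $g$ restricts to a rule with root $r_b$ on this copy of $\Gamma$.
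\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:peak}]
Membership in NP is Theorem~\ref{thm:terr}. By Lemmata~\ref{lem:rule}, \ref{lem:sat} and~\ref{lem:root}, the graph $\Gamma_\varphi^*$ has an admissible function exactly when $\varphi$ is satisfiable. It is built in polynomial time, and its diameter is at most $4+2+4$.
\end{proof}

\section{SINGLE-DIPPED PREFERENCES}

For a public bad we use a different construction. It has a remote vertex $r$ and a set of competing remote vertices, called poles. Each auxiliary type either has $r$ as its unique favorite or is fully satisfied by every pole.

\begin{thm}\label{thm:dip}
With single-dipped preferences, deciding whether a graph has an admissible social choice function is NP-complete, even for graphs of diameter five.
\end{thm}

\begin{proof}
Membership in NP is Theorem~\ref{thm:terr}. We reduce from the following problem, proved NP-complete by Darmann and D\"ocker~\cite{dd}. Each clause consists of three distinct unnegated variables, each variable lies in exactly four clauses, and two clauses share at most one variable. The question is whether some assignment gives every clause both a true and a false variable. Such an instance has at least nine variables.

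\emph{The graph.} For each variable $x$, create two \emph{literals} $x,\bar x$. For each literal $t$, create a vertex $u_t$, and let these vertices form a clique $U$. For each clause $c=(x_0,x_1,x_2)$, create vertices $a_{c,0},a_{c,1},a_{c,2}$, and let $A$ be the set of all of them. Give each $a\in A$ a pendant neighbor $a^+$, called a \emph{pole} of its clause.

With indices modulo three, say that $x_j$ \emph{likes} $a_{c,j}$ and its pole, and that $\bar x_j$ likes $a_{c,j+1}$ and its pole. Each pole is liked by exactly two literals, one positive and one negative, of different variables. Join each literal $t$ to $u_t$, and to all $a_{c,j}$ such that $c$ does not contain its variable. Join $u_t$ to all $a\in A$ that $t$ does not like. Finally, add a path $m,m',r$ and join $m$ to every literal.

Any two vertices of $U\cup A$ are adjacent or have a common neighbor in $U$. Each of them is at distance two from $m$. The distances are therefore as follows, and the diameter is five.
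\[
\begin{array}{l|ccc}
\text{type}&\text{to }r&\text{to a pole other than itself}&\text{to any remaining vertex}\\ \hline
\text{in }U\cup A&4&\le3&\le3\\
\text{pole}&5&4&\le4\\
m&2&3&\le2\\
m'&1&4&\le3\\
r&0&5&\le4\\
\text{literal}&3&2,\ 3\text{ or }4&\le3
\end{array}
\]
More precisely, a literal is at distance four from the poles it likes, three from the other poles of clauses containing its variable, and two from all other poles. In the last column, it is at distance three only from the members of $A$ that it likes.

\emph{From an assignment to a rule.} In each clause, put $a^+_{c,j}$ before $a^+_{c,j+1}$ if $x_j$ is true, and after it otherwise. The three truth values are not all equal, so this is a linear order. For each variable of the clause, the pole liked by its true literal precedes the pole liked by its false literal.

Call $S$ \emph{local} if, for some clause $c$, it contains only literals of the variables of $c$ and members of $\{m,m',r\}$. For local $S$, choose such a $c$. Let $g(S)$ be the first pole of $c$ liked by a member of $S$, or any pole of $c$ if $S$ contains no literal. For all other $S$, put $g(S)=r$.

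The choice of $c$ does not affect the distances of the members of $S$. If $S$ involves at least two variables, $c$ is unique. If it contains just the two literals of one variable, the true one gets distance four and the false one gets three. A lone literal gets four. The types $m,m',r$ are indifferent among poles.

We check (E). If $S$ is local and has no literal, every member gets a favorite vertex. If $S$ is local and has a literal, then one literal gets distance four and all get at least three. So any $y\succsim_S g(S)$ is a pole liked by that literal, in a clause containing all variables involved in $S$. If at least two variables are involved, $y=g(S)$. If only one is, $y\sim_S g(S)$ by the distances above. Now let $S$ be nonlocal. If it contains a pole or meets $U\cup A$, then $r$ is the unique favorite of a member. Otherwise its variables lie in no common clause, so $r$ is the only vertex at distance at least three from all its literals.

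We check (M). Always $g(S)\succsim_S r$, so let $S\subseteq S'$ with $S'$ local. We may use the same clause for both sets. If a literal in $S$ likes $g(S')$, then $g(S)=g(S')$. Otherwise all literals in $S$ get distance three from $g(S')$ and at least three from $g(S)$. So $g$ is a rule.

\emph{From a rule to an assignment.} Let $g$ be a rule with root $\rho$. We first show that $\rho=r$. If not, choose a variable $x$ such that $\rho$ is not a pole liked by $x$ or $\bar x$. Let
\[
S=\{x,\bar x,r\}\cup\{\text{poles liked by }\bar x\}.
\]
By (M), $d(v,g(S))\ge d(v,\rho)>0$ for every $v\in S\setminus\{\rho\}$. So $g(S)$ is neither $r$ nor a pole liked by $\bar x$. By the table, any pole $y$ liked by $x$ then satisfies $y\succsim_S g(S)$. So (E) gives $d(x,g(S))=4$, and (M) shows that $g(\{x,\bar x\})$ is a pole liked by $x$. Exchanging $x$ and $\bar x$ shows that it is also liked by $\bar x$, which is impossible. Hence $\rho=r$.

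Make $x$ true exactly when $g(\{x,\bar x\})$ is a pole liked by $x$. Let $S_c$ be the set of the six literals of the variables of a clause $c$. By (M), $g(S_c)$ is at distance at least three from all of them, so it is $r$ or a pole of $c$. Every pole of $c$ dominates $r$ for $S_c$. Thus $g(S_c)=a_{c,j}^+$ for some $j$, and this pole is liked by $x_j$ and $\bar x_{j-1}$. By (M), $x_j$ is true and $x_{j-1}$ is false. Lemma~\ref{lem:rule} completes the proof.
\end{proof}

\section{CONCLUSIONS}

We characterized the deterministic, anonymous, false-name-proof and Pareto efficient functions on every unweighted graph, and showed that deciding their existence is NP-complete for both a public good and a public bad. For a public good under the triangle condition, they all come from ancestor trees, up to indifference.

Two questions remain. We gave a polynomial test for an ancestor tree only on 2-connected bipartite graphs, and a general test would make existence tractable on all graphs satisfying the triangle condition. We also do not know the complexity of the existence problem when lotteries are allowed.

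\end{document}
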